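# A short proof of polynomial ergodicity for the Langevin algorithm with a heavy-tailed target

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Kamatani (2009) asserts a drift condition, and hence polynomial rates of convergence, for the Metropolis adjusted Langevin algorithm with a heavy-tailed target. We give an elementary, self-contained proof of all of these rates, in the same weighted norms and from every starting point. The proof needs neither second derivatives of the target nor an acceptance ratio close to 1. We also show that the drift condition is false as printed, and we prove it under a stronger condition on the second derivatives.

**Keywords** Metropolis–Hastings algorithm · Langevin algorithm · Polynomial ergodicity · Weak Poincaré inequality · Drift condition

## 1 Introduction

The Metropolis–Hastings algorithm samples from a distribution $\Pi(\mathrm dx)=p(x)\mathrm dx$ on $\mathbf R^d$, with $p>0$, by drawing a candidate $y$ from a density $q(x,\cdot)$ and accepting it with probability $\alpha(x,y)=\min\{1,p(y)q(y,x)/(p(x)q(x,y))\}$. If $w(x)$ denotes the probability of rejection, its transition kernel is

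$$P(x,\mathrm dy)=\alpha(x,y)q(x,y)\,\mathrm dy+w(x)\delta_x(\mathrm dy). \tag{1}$$

This kernel is reversible with respect to $\Pi$. In the *Langevin algorithm*, $q(x,\cdot)$ is the density of $\mathrm N(x+hg(x)/2,\,hI_d)$, where $g=\nabla\log p$ and $h>0$ is arbitrary.

Convergence is not geometric when $g$ vanishes at infinity (Roberts and Tweedie 1996). Jarner and Roberts (2007) obtained polynomial rates for targets with power tails. The main theorem of Kamatani (2009), Theorem 5 there, treats every $C^2$ density such that, for some $\eta>d$,

$$\limsup_{|x|\to\infty}x\cdot g(x)\le-\eta, \tag{2}$$

$$\lim_{|x|\to\infty}|g(x)|=0, \tag{3}$$

$$\lim_{|x|\to\infty}\|\nabla g(x)\|=0. \tag{4}$$

Write $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $2<s<2+\eta-d$, $V(x)=\langle x\rangle^s$ and $\gamma=(s-2)/s$. The theorem makes two assertions. The first is the drift condition

$$PV\le V-cV^\gamma+b1_C \tag{5}$$

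for some $b,c>0$ and some compact set $C$. The second is the polynomial convergence that follows from (5) by a theorem of Jarner and Roberts (2002). In full, it reads

$$(n+1)^{\beta-1}\|P^n(x,\cdot)-\Pi\|_{\langle\cdot\rangle^{s-2\beta}}\to0\qquad(x\in\mathbf R^d,\ 1\le\beta\le s/2), \tag{6}$$

where $\|\mu\|_U=\sup_{|f|\le U}|\mu(f)|$. In total variation, this gives every polynomial order below $(\eta-d)/2$.

We prove (6) in its whole range, assuming only (2) and that $g$ is continuous and bounded (Theorem 2). The published argument uses Itô calculus, a theorem on the unadjusted chain, an asymptotic analysis of the acceptance ratio, and the Jarner–Roberts theorem. Ours uses the Cauchy–Schwarz inequality, a change of variables and two linear recursions, and it quotes no convergence theorem.

We do not prove (5) under (2)–(4), because **that assertion is false**, already for $d=1$ (Proposition 1). The error in the published proof comes just after its equation (21). There, for the candidate $Y$, the ratio $\mathbf E[(V(Y)-V(x))^2]^{1/2}/V(x)^\gamma$ is said to be bounded, whereas it grows like $s\sqrt h\,|x|$. We prove (5) under a stronger form of (4) (Theorem 3).

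Our method belongs to the theory of weak Poincaré inequalities (Liggett 1991; Röckner and Wang 2001). The closest work we know is that of Andrieu et al. (2023), who treat heavy-tailed random-walk Metropolis chains by combining the overlap of nearby transition laws with isoperimetry and a weak Cheeger inequality. The preprint arXiv:2612.42881 (Theorem 27) transfers such inequalities directly from a diffusion to a Markov kernel. Both start from an inequality for the target, which would still have to be derived from (2). Lemma 1 below goes from (2) to the inequality for the chain in one step. It uses the path method, as in Diaconis and Stroock (1991), and the one-step variance identity, as in Fill (1991). The iteration and truncation in Lemma 2 are standard in this theory.

The proof of Theorem 3 keeps Kamatani's plan of comparing the chain with its candidate chain. Liu et al. (2026) have shown, for geometric ergodicity and a different proposal, that an acceptance rate tending to 1 does not justify such a comparison by itself.

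Section 2 proves a convergence bound for Metropolis–Hastings chains. Section 3 applies it to the Langevin algorithm and its transformed version, and gives the corrected drift condition. Section 4 contains the counterexample. The proof of (6) consists of Sect. 2 and Theorem 2 only.

## 2 Markov chain and its rate of convergence

Let $P$ be a kernel of the form (1). Variances and covariances are taken under $\Pi$. The letter $K$ denotes a finite constant that may change from line to line, but does not depend on points, test functions, $n$ or $N$. In this section we assume that, for some $\rho,\lambda>0$,

- **(H1)** $p(x)\le t^dp(tx)$ whenever $0<t\le1$ and $|tx|>\rho$;
- **(H2)** $p(x)\le K\langle x\rangle^{-d-\lambda}$;
- **(H3)** $q$ is bounded, and $\alpha(x,y)q(x,y)$ is bounded away from $0$ on $\{|x-y|\le2\rho+2\}$.

Let $\nu_x$ be the uniform distribution on the unit ball centred at $x$. By (H3), there is $\delta\in(0,1)$ such that

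$$P(x',\cdot)\ge\delta\nu_x\qquad(|x-x'|\le2\rho+1). \tag{7}$$

In particular, $w\le1-\delta$.

**Lemma 1** *For every measurable $f$ with $|f|\le1$ and every integer $N\ge1$,*

$$\operatorname{Var}(Pf)\le KN^2\{\operatorname{Var}(f)-\operatorname{Var}(Pf)\}+KN^{-\lambda}.$$

*Proof* Put $D(x)=\int(f(y)-Pf(x))^2P(x,\mathrm dy)$. Since $\Pi$ is invariant, $\Pi(D)=\operatorname{Var}(f)-\operatorname{Var}(Pf)$. If $|x-x'|\le2\rho+1$, then (7) gives

$$\begin{aligned}(Pf(x)-Pf(x'))^2&\le2\int\{(f-Pf(x))^2+(f-Pf(x'))^2\}\,\mathrm d\nu_x\\&\le\frac2\delta\{D(x)+D(x')\}.\end{aligned} \tag{8}$$

Let $B=\{|x|\le\rho\}$, and choose $o\in B$ with $D(o)\le\Pi(D)/\Pi(B)$. For $|x|\le N$, define a path from $x_0=o$ to $x_N=x$ by

$$x_k=\begin{cases}kx/N&\text{if }kx/N\notin B,\\ o&\text{otherwise}\end{cases}\qquad(0<k<N).$$

Its steps have length at most $2\rho+1$. By the Cauchy–Schwarz inequality and (8),

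$$(Pf(x)-Pf(o))^2\le\frac{2N}\delta\sum_{k=1}^N\{D(x_{k-1})+D(x_k)\}. \tag{9}$$

For $0<k<N$ and $t=k/N$, condition (H1) and the substitution $y=tx$ give

$$\int_{|x|\le N}D(x_k)p(x)\,\mathrm dx\le D(o)+\int D(tx)\,t^dp(tx)\,\mathrm dx=D(o)+\Pi(D).$$

The same bound is trivial for $k=0$ and $k=N$. Hence the $\Pi$-integral of $(Pf-Pf(o))^2$ over $\{|x|\le N\}$ is at most $KN^2\Pi(D)$. Its integral over the complement is at most $4\Pi(|x|>N)\le KN^{-\lambda}$, by (H2). The sum of these two integrals is at least $\operatorname{Var}(Pf)$. □

For the rest of this section, fix $0\le a<\kappa<\lambda$ and put $\theta=(\kappa-a)/2$. By (H2), $\Pi(\langle\cdot\rangle^\kappa)<\infty$.

**Lemma 2** *If $u$ and $f$ are bounded and measurable, and $|f|\le\langle\cdot\rangle^a$, then*

$$|\operatorname{Cov}(u,P^nf)|\le K\|u\|_\infty(n+1)^{-\theta}\qquad(n\ge0).$$

*Proof* First let $|f|\le1$, and put $v_n=\operatorname{Var}(P^nf)$. Lemma 1 gives $v_{n+1}\le M(v_n-v_{n+1})+\varepsilon$ with $M=KN^2$ and $\varepsilon=KN^{-\lambda}$. Equivalently,

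$$v_{n+1}-\varepsilon\le\frac M{1+M}(v_n-\varepsilon).$$

Thus $v_n\le\varepsilon+e^{-n/(1+M)}$ for all $n$ and $N$. Choosing $N=\lceil(n+1)^{\kappa/(2\lambda)}\rceil$ and using $\kappa<\lambda$, we obtain $v_n\le K(n+1)^{-\kappa/2}$.

Let $m=\lfloor n/2\rfloor$. For all bounded $u$ and $f$, reversibility and the Cauchy–Schwarz inequality now give

$$|\operatorname{Cov}(u,P^nf)|=|\operatorname{Cov}(P^mu,P^{n-m}f)|\le K\|u\|_\infty\|f\|_\infty(n+1)^{-\kappa/2}. \tag{10}$$

If $|f|\le\langle\cdot\rangle^a$, write $f=f_1+f_2$ with $f_1=f1_{\{\langle\cdot\rangle^2\le n+1\}}$. Since $\|f_1\|_\infty\le(n+1)^{a/2}$, (10) gives the claim for $f_1$. For $f_2$, invariance of $\Pi$ gives

$$|\operatorname{Cov}(u,P^nf_2)|\le2\|u\|_\infty\Pi(|f_2|)\le2\|u\|_\infty\Pi(\langle\cdot\rangle^\kappa)(n+1)^{-\theta}.\qquad\square$$

**Theorem 1** *Under (H1)–(H3), for all $x\in\mathbf R^d$ and $n\ge1$,*

$$\|P^n(x,\cdot)-\Pi\|_{\langle\cdot\rangle^a}\le\frac K{p(x)}\,n^{-(\kappa-a)/2}. \tag{11}$$

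*Proof* Since $\|\mu\|_U=\int U\,\mathrm d|\mu|$, it suffices to test against bounded $f$ with $|f|\le\langle\cdot\rangle^a$. Fix $x$ and write $P(x,\mathrm dy)=u(y)\Pi(\mathrm dy)+w(x)\delta_x(\mathrm dy)$. Then $\Pi(u)=1-w(x)$ and

$$0\le u(y)=\frac{\alpha(x,y)q(x,y)}{p(y)}\le\frac{q(y,x)}{p(x)}\le\frac K{p(x)}.$$

The error $e_n=P^nf(x)-\Pi(f)$ therefore satisfies

$$e_{n+1}=w(x)e_n+\operatorname{Cov}(u,P^nf).$$

Also $|e_0|\le K\langle x\rangle^a\le K/p(x)$ by (H2). Lemma 2 and $w\le1-\delta$ yield

$$|e_n|\le\frac K{p(x)}\Big\{(1-\delta)^n+\sum_{j=1}^n(1-\delta)^{n-j}j^{-\theta}\Big\}\le\frac K{p(x)}\,n^{-\theta},$$

where the last step uses $1/j\le(n-j+1)/n$. □

## 3 Algorithms and main theorems

### 3.1 Langevin algorithm

**Theorem 2** *Let $p$ be a positive $C^1$ density such that $g$ is bounded and (2) holds with $\eta>d$. For every $h>0$, the Langevin algorithm satisfies (11) for all $0\le a<\kappa<\eta-d$, and (6) for all $2<s<2+\eta-d$. In particular, (6) holds under (2)–(4).*

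*Proof* Take $\lambda\in(\kappa,\eta-d)$, and $\rho>0$ such that $x\cdot g(x)\le-d-\lambda$ for $|x|\ge\rho$. In that region, $|x|^{d+\lambda}p(x)$ is non-increasing along each ray from the origin. This gives (H1) and, since $p$ is continuous, (H2).

The Gaussian density $q$ is bounded. Let $L=\sup|g|$ and $|x-y|\le R$. Then $p(y)/p(x)\ge e^{-LR}$, so

$$\alpha(x,y)q(x,y)=\min\Big\{q(x,y),\frac{p(y)}{p(x)}q(y,x)\Big\}\ge(2\pi h)^{-d/2}\exp\Big(-LR-\frac{(R+hL/2)^2}{2h}\Big).$$

Thus (H3) holds, and Theorem 1 gives (11).

For (6), take $a=s-2\beta\in[0,s-2]$ and $\kappa\in(s-2,\eta-d)$. Then $(\kappa-a)/2>\beta-1$. □

We now turn to the drift condition, independently of the above. Let $p$ be $C^2$. Write the candidate as $x+Z$, where $Z=\sqrt h\,\xi+hg(x)/2$ and $\xi\sim\mathrm N(0,I_d)$. Expanding the Gaussian densities gives $\alpha(x,x+z)=\min\{1,e^{\ell(x,z)}\}$ with

$$\ell(x,z)=\int_0^1z\cdot\Big\{g(x+tz)-\frac{g(x)+g(x+z)}2\Big\}\mathrm dt-\frac h8\big(|g(x+z)|^2-|g(x)|^2\big). \tag{12}$$

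Define

$$J(x)=\mathbf E\big[(x\cdot Z)(1-\alpha(x,x+Z))\big],$$

$$\omega(x)=\langle x\rangle\Big\{\sup_{|z|\le1}\|\nabla g(x+z)-\nabla g(x)\|+|g(x)|\,\|\nabla g(x)\|\Big\}.$$

**Lemma 3** *Assume (3), and let $s>2$. As $|x|\to\infty$,*

$$\frac{PV(x)-V(x)}{sV(x)^\gamma}=\frac h2\{x\cdot g(x)+d+s-2\}-J(x)+o(1). \tag{13}$$

*Moreover, for all $x$ and $z$,*

$$|x|\,(1-\alpha(x,x+z))\le K(1+|z|)^4\sup_{0\le t\le1}\omega(x+tz). \tag{14}$$

*Proof* For $0\le t\le1$, the ratio $\langle x+tz\rangle/\langle x\rangle$ lies between $(1+|z|)^{-1}$ and $1+|z|$. The third derivatives of $V$ are $O(\langle x\rangle^{s-3})$. Taylor's formula therefore gives, uniformly in $x$ and $z$,

$$\frac{V(x+z)-V(x)}{sV(x)^\gamma}=x\cdot z+\frac12\Big\{|z|^2+(s-2)\frac{(x\cdot z)^2}{\langle x\rangle^2}\Big\}+O\Big(\frac{(1+|z|)^{s+2}}{\langle x\rangle}\Big).$$

Put $z=Z$, multiply by $\alpha(x,x+Z)$ and take expectations, noting that $|Z|\le K(1+|\xi|)$. The linear term contributes $h\,x\cdot g(x)/2-J(x)$, and the remainder contributes $o(1)$. By (3) and (12), $\alpha(x,x+Z)\to1$ and $Z\to\sqrt h\,\xi$ for each value of $\xi$. By dominated convergence, the quadratic term contributes $h(d+s-2)/2+o(1)$. This proves (13).

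Integrating by parts in (12), and using $\int_0^1(\frac12-t)\,\mathrm dt=0$, we get

$$\ell(x,z)=\int_0^1\Big[\big(\tfrac12-t\big)z^T\{\nabla g(x+tz)-\nabla g(x)\}z-\frac h4\,g(x+tz)^T\nabla g(x+tz)z\Big]\mathrm dt.$$

Bound the difference in braces by cutting the segment from $x$ to $x+tz$ into at most $1+|z|$ pieces of length at most 1. Every point $y$ of the segment satisfies $|x|/\langle y\rangle\le1+|z|$. Since $1-\alpha\le|\ell|$, (14) follows. □

**Theorem 3** *Let $p$ be a positive $C^2$ density satisfying (2), (3) and $\omega(x)\to0$ as $|x|\to\infty$. Then (5) holds for every $h>0$ and $2<s<2+\eta-d$.*

*Proof* The function $\omega$ is bounded, so (14) and dominated convergence give $J(x)\to0$. The upper limit of (13) is then at most $h(s-2+d-\eta)/2<0$. Since $PV$ is locally bounded, (5) holds with $C$ a large closed ball. □

**Example 1** Under (3), we have $\omega\to0$ if $\|\nabla g(x)\|=o(1/|x|)$. We also have $\omega\to0$ if $p$ is $C^3$ and the derivatives of $\log p$ of order $k$ are $O(|x|^{-k/2})$ for $k=1,2,3$. The second criterion covers the two targets simulated in Kamatani (2009), namely the multivariate Student distribution and $p(x_1,x_2)\propto(1+x_1^4+x_2^2)^{-3}$.

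### 3.2 Transformed Langevin algorithm

Let $0\le r<2$ and $m=2/(2-r)$. Let $F$ be a $C^2$ diffeomorphism of $\mathbf R^d$ with $F(x)=|x|^{m-1}x$ for $|x|>1$. The transformed algorithm of Kamatani (2009) is the image under $F$ of the Langevin chain with target $p^*=(p\circ F)\,|\det\nabla F|$. The rate stated in Theorem 6 of that paper also holds without any condition on the second derivatives of $p$.

**Corollary 1** *Let $p$ be a positive $C^1$ density such that (2) holds with $\eta>d$ and $|x|^{r/2}|g(x)|$ is bounded. From every starting point, the transformed algorithm converges to $\Pi$ in total variation at every polynomial order below $(\eta-d)/(2-r)$.*

*Proof* Put $g^*=\nabla\log p^*$. For $|x|>1$ we have $\det\nabla F(x)=m|x|^{d(m-1)}$ and $|x|^{m-1}=|F(x)|^{r/2}$. Hence

$$x\cdot g^*(x)=mF(x)\cdot g(F(x))+d(m-1),$$

$$|g^*(x)|\le m|F(x)|^{r/2}|g(F(x))|+d(m-1).$$

So Theorem 2 applies to $p^*$, with $d+m(\eta-d)$ in place of $\eta$. The bijection $F$ preserves total variation distance. □

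## 4 Calculation of a counterexample

By (13), a rejection probability of order $1/|x|$ can already change the sign of the drift. We arrange for such rejections to affect inward moves only.

**Proposition 1** *Let $d=1$, $h>0$ and $\eta>1$. There are a smooth positive density satisfying (2)–(4), with $\omega$ bounded, and points $x_j\to\infty$, such that for every $s>2$*

$$PV(x_j)>V(x_j)\quad\text{for all large }j.$$

*Thus (5) fails for every compact $C$, and the condition $\omega\to0$ in Theorem 3 cannot be weakened to boundedness of $\omega$.*

*Proof* Take a smooth function $\psi\ge0$, not identically zero, with support in $[-4,-3]$. Put

$$H(z)=\int_0^z\psi(t)\,\mathrm dt-\frac z2\psi(z).$$

Then $H(z)=0$ for $z\ge-3$. At a maximum point $z_*$ of $\psi$, we have $H(z_*)\ge-\psi(z_*)+\frac32\psi(z_*)>0$. Therefore, with $H^+=\max\{H,0\}$,

$$c_0:=-\mathbf E\big[\sqrt h\,\xi\,H^+(\sqrt h\,\xi)\big]>0.$$

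Let $A=h\eta/(2c_0)$ and $x_j=10^j$. Define $p(x)\propto\exp\int_0^xg(t)\,\mathrm dt$, where

$$g(x)=-\frac{\eta x}{1+x^2}-A\sum_{j\ge1}\frac{\psi(x-x_j)}{x_j}.$$

The summands have disjoint supports in $(0,\infty)$. Hence $xg(x)\le-\eta x^2/(1+x^2)$, so $p$ is integrable and (2) holds. Both $g$ and $g'$ are $O(1/\langle x\rangle)$, so (3) and (4) hold and $\omega$ is bounded.

As $j\to\infty$, we have $x_jg(x_j+z)\to-\eta-A\psi(z)$ locally uniformly in $z$. By (12), $x_j\ell(x_j,z)\to-AH(z)$, and so

$$x_j(1-\alpha(x_j,x_j+z))\to AH^+(z),$$

again locally uniformly. By (14) and dominated convergence, $J(x_j)\to-Ac_0=-h\eta/2$. Since $x_jg(x_j)\to-\eta$, formula (13) gives

$$\lim_{j\to\infty}\frac{PV(x_j)-V(x_j)}{sV(x_j)^\gamma}=\frac h2(s-1-\eta)+\frac{h\eta}2=\frac h2(s-1)>0.\qquad\square$$

## 5 Conclusion

The convergence rates in Theorems 5 and 6 of Kamatani (2009) are correct, and they hold under weaker hypotheses. They follow from reversibility, the radial decay of the target, and a lower bound on the transition density near the diagonal. The drift condition for $V=\langle\cdot\rangle^s$ is sensitive to small irregularities of the target. It holds when $\omega\to0$, but it can fail under the published hypotheses.

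The Langevin proposal entered the proof of the rates only through (H3), which the Gaussian random-walk proposal also satisfies when $g$ is bounded. Theorem 2 and Corollary 1 therefore hold for that algorithm too, without the convexity condition discussed at the end of Sect. 3.2 of Kamatani (2009).
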